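\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\JS}{D_{\rm JS}}
\newcommand{\bp}{\bar\pi}
\newcommand{\Var}{{\rm Var}}
\newcommand{\bias}{{\rm bias}}
\newcommand{\sd}{{\rm sd}}
\newcommand{\cost}{{\rm cost}}
\newcommand{\pmin}{p_{\min}}

\begin{document}

\title{The Price of Removing the Bias of the Simulator-based Jensen--Shannon Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Jensen--Shannon divergence between observed categorical data and a simulated sample is a biased estimate of the divergence between the data and the simulator. We determine the price of removing this bias when the number of draws may be chosen sequentially, in the worst case over the category probabilities of the simulator. Let $s\ge2$ be the number of observed categories, $\pi$ the weight of the data in the divergence, and $\tau$ a bound on the root mean square number of draws. Every unbiased statistic has worst-case standard deviation at least $\sqrt2(1-\pi)(s-1)/\tau$. An explicit statistic attains this bound asymptotically, constant included, when $1\ll\tau\ll s^2$. Next we tolerate a bias $\beta$ that is polynomially small in $\tau$ and in the size of the data set. For $\tau$ between a constant and $s^2/\ln^4s$, the optimal standard deviation then has order
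$$
\frac{s}{\tau\,\ln\bigl(2+s/\ln(1/\beta)\bigr)}.
$$
This formula shows how the logarithmic saving known from entropy estimation disappears as the bias decreases. Finally, no unbiased statistic of bounded variance has a number of draws with a bounded moment of order above two.
\end{abstract}

\section{Introduction}

Many statistical models are available only as programs that generate data. Likelihood-free inference compares the output of such a program with the observations by means of a discrepancy. As the discrepancy is random, it is averaged over repeated simulations or smoothed by a regression model, as in \citet{gutmann}. These operations reduce the noise, but any bias of the discrepancy remains.

For categorical output, \citet{corander} take as the discrepancy the Jensen--Shannon divergence (JSD) between the empirical distribution $\widehat P_{\mathbf D}$ of the data and the empirical distribution $\widehat Q_\theta$ of $n$ draws from the simulator $P_\theta$. For positive category probabilities they use Voronovskaya's formula to obtain
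\begin{equation}\label{voron}
E\bigl[\JS(\widehat P_{\mathbf D},\widehat Q_\theta)\bigr]=\JS(\widehat P_{\mathbf D},P_\theta)+\frac1{2n}V_{\rm F}(P_\theta,\widehat P_{\mathbf D})+o(1/n).
\end{equation}
The coefficient $V_{\rm F}$ depends on the unknown $P_\theta$, and their test statistic replaces it by its value at $P_\theta=\widehat P_{\mathbf D}$. The same expected divergence is minimized for model choice in \citet{razor}.

We ask how far Equation~(\ref{voron}) can be improved. We allow any statistic and any randomized rule for stopping the simulation. Bias, standard deviation and cost are measured in the worst case over $P_\theta$. Suppose that the data occupy $s\ge2$ categories, that $\pmin$ is the smallest positive relative frequency, and that the weight $\pi\in(0,1)$ of the JSD is fixed. Let $N$ be the number of draws.
\begin{itemize}
\item If $EN^2\le\tau^2$, an unbiased statistic has standard deviation at least $\sqrt2(1-\pi)(s-1)/\tau$. The constant is sharp when $\tau\to\infty$ and $\tau=o(s^2)$ (Theorem~\ref{sharp}). Thus a bias of order $s/n$ can be removed, but a standard deviation of the same order takes its place.
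\item Suppose that a bias $\beta\le(\pmin/\tau)^{C_0}$ is tolerated and that $C_0\le\tau\le s^2/\ln^4s$, where $C_0$ is a constant. Then the optimal standard deviation has order $s/\tau$ divided by $\ln(2+s/\ln(1/\beta))$ (Theorem~\ref{tradeoff}). Within this range a saving of order $\ln s$ is still possible at $\beta=\exp(-s^{0.99})$, and only a constant saving is possible at $\beta=\exp(-s)$.
\item Suppose that $EN^b\le\tau^b$ for some $b>2$ and that the standard deviation is at most $\sigma$, where $\tau\ge4s$ and $\sigma\ge8/\sqrt\tau$. For fixed data, the smallest possible bias has order $(\sigma^2\tau^b)^{-1/(b-2)}$ (Theorem~\ref{moments}). The second moment of $N$ is therefore the highest one compatible with unbiasedness and bounded variance.
\end{itemize}

Most of the closest earlier work concerns the Shannon entropy. With a fixed sample size only polynomials have unbiased estimators, see \citet{paninski} and, for losses of generative models, \citet{frongillo}. \citet{doss} show that variances must grow when the bias is reduced in a problem with no unbiased estimator. \citet{frongillo} obtain unbiased estimators of entropy and cross-entropy from a Poisson number of draws. \citet{mss} construct unbiased entropy estimators from waiting times and explicitly postpone the analysis of their variance. Waiting times also give the unbiased log-likelihood estimates of \citet{ibs}. The classical lower bound for sequential estimators is the information inequality of \citet{wolfowitz}, see also \citet{degroot}; for the JSD it does not grow with $s$. For outputs in $\{0,1\}$, \citet{nacu} and \citet{holtz} relate the tails of the running time to the smoothness of the simulated function.

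When bias is not restricted separately, the root mean squared error for the entropy on $k$ categories has the minimax order $k/(n\ln k)+(\ln k)/\sqrt n$ for $n\gtrsim k/\ln k$ \citep{valiant,jiao,wuyang}. To our knowledge, neither a lower bound linear in the number of categories for unbiased sequential estimation, nor the dependence of the logarithmic saving on the bias, has been obtained before. The tools that we borrow are credited where they are used.

Section~\ref{sec:schemes} defines simulation schemes and Section~\ref{sec:series} expands the JSD in a series. Section~\ref{sec:upper} constructs the unbiased statistic and Section~\ref{sec:lower} proves its optimality. Sections~\ref{sec:small} and~\ref{sec:moments} treat small biases and higher moments. Two longer proofs are given in the appendices.

\section{Categorical Simulators and Simulation Schemes}\label{sec:schemes}

In this section we fix the notation, which largely follows \citet{corander}, and define the class of procedures over which we optimize.

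\subsection{The Data, the Simulator and the Divergence}

Let $\mathbb P$ be the set of distributions on ${\cal A}=\{a_1,\ldots,a_k\}$, and let $e_i$ be the point mass at $a_i$. The $n_o$ observations are held fixed and we write $P=\widehat P_{\mathbf D}$. The categories are numbered so that $p_i=P(a_i)$ is positive exactly for $i\le s$, and we assume $s\ge2$. Then $\pmin=\min_{i\le s}p_i$ lies between $1/n_o$ and $1/s$.

At a given parameter value the simulator emits i.i.d.\ draws $X_1,X_2,\ldots$ from an unknown $Q=P_\theta\in\mathbb P$, with $q_i=Q(a_i)$. Put $\bp=1-\pi$ and let $H$ be the entropy in nats. The quantity to be estimated is
\begin{equation}\label{target}
F(Q):=\JS(P,Q)=H(\pi P+\bp Q)-\pi H(P)-\bp H(Q)\in[0,\ln2].
\end{equation}
We write $E[Y;A]$ for the expectation of $Y$ times the indicator of $A$, and $\|Y\|_b=(E|Y|^b)^{1/b}$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on $\pi$.

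\subsection{Simulation Schemes}

A \emph{scheme} has a random seed, which is independent of the draws and whose law does not depend on $Q$. Let ${\cal F}_t$ be generated by the seed and $X_1,\ldots,X_t$. The scheme stops at an almost surely finite stopping time $N\ge1$ and returns an ${\cal F}_N$-measurable real number $W$. It may depend on $P$ and $\pi$. Its characteristics are
$$
\bias=\sup_{Q\in\mathbb P}|E_QW-F(Q)|,\qquad \sd=\sup_{Q\in\mathbb P}\sqrt{\Var_QW},\qquad \cost_b=\sup_{Q\in\mathbb P}(E_QN^b)^{1/b}.
$$
We study the two optimal values
$$
\sigma^*(\tau,\beta)=\inf\{\sd:\cost_2\le\tau,\ \bias\le\beta\},\qquad
\beta_b^*(\tau,\sigma)=\inf\{\bias:\cost_b\le\tau,\ \sd\le\sigma\}.
$$

\citet{corander} assume that all $q_i$ are positive. Finite bounds on the three characteristics that hold for such $Q$ extend to all of $\mathbb P$. Indeed, expectations restricted to $\{N\le t\}$ are polynomials in $Q$, and the bounds make $\Pr_Q(N>t)$ and $E_Q[|W|;N>t]$ uniformly small for large $t$. Hence $E_QW$ is continuous, while $E_QW^2$ and $E_QN^b$ are lower semicontinuous.

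\begin{example}\label{plugin}
The statistic in Equation~(\ref{voron}) is the scheme with $N=n$ and $W=\JS(P,\widehat Q_\theta)$. Convexity of $F$ and concavity of $H$ give
$$
0\le E_QW-F(Q)\le\bp\bigl(H(Q)-E_QH(\widehat Q_\theta)\bigr)=\bp E_QD_{\rm KL}(\widehat Q_\theta,Q)\le\bp(k-1)/n.
$$
The last step bounds the Kullback--Leibler divergence by the $\chi^2$-divergence.
\end{example}

\section{The Jensen--Shannon Divergence as a Series}\label{sec:series}

The entropy has the expansion $H(Q)=\sum_i\sum_{j\ge1}q_i(1-q_i)^j/j$, which underlies the estimators of \citet{zhang} and \citet{mss}. Here we find the corresponding expansion of the JSD. Put $r_i=\pi p_i/\bp$, and for $r>0$ define
$$
\varphi_r(q)=(q+r)\ln(q+r)-q\ln q-r\ln r,\qquad
c_j(r)=\int_0^\infty\frac{\min(1,r/y)}{(1+y)^{j+1}}\,dy\quad(j\ge0).
$$
The sequence $c_j(r)$ is positive and decreasing, and $c_j(r)\le1/j$ for $j\ge1$. With $B(\pi)=-\pi\ln\pi-\bp\ln\bp$, substitution in Equation~(\ref{target}) gives
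\begin{equation}\label{decomp}
F(Q)=B(\pi)-\bp\sum_{i\le s}\varphi_{r_i}(q_i).
\end{equation}

\begin{lemma}\label{series}
\begin{description}
\item[(i)] For $q\in[0,1]$ we have $\varphi_r(q)=\sum_{j\ge0}c_j(r)\,q(1-q)^j\le2\sqrt{rq}$.
\item[(ii)] Let $i\le s$, $Q_0(a_i)=0$ and $Q_\epsilon=(1-\epsilon)Q_0+\epsilon e_i$. Then, uniformly for $0<\epsilon<1$,
\begin{equation}\label{singular}
F(Q_\epsilon)-F(Q_0)=\bp\,\epsilon\ln\epsilon+O(\epsilon),
\end{equation}
where the implied constant may depend on $P$.
\end{description}
\end{lemma}

\begin{proof}
We have
$$
\varphi_r(q)=\int_0^r\ln\Bigl(1+\frac qx\Bigr)dx=\int_0^r\int_x^\infty\frac{q\,dy}{y(y+q)}\,dx=\int_0^\infty\min\Bigl(1,\frac ry\Bigr)\frac{q}{y+q}\,dy.
$$
The series in (i) follows from $1/(y+q)=\sum_{j\ge0}(1-q)^j/(1+y)^{j+1}$, and the bound follows from $\ln(1+u)\le\sqrt u$.

For (ii), the function $\varphi_r(\epsilon)+\epsilon\ln\epsilon$ is smooth on $[0,1]$ and vanishes at zero. Also, $\varphi_r$ is increasing and concave with $\varphi_r(0)=0$, so $0\le\varphi_r(q)-\varphi_r((1-\epsilon)q)\le\epsilon\varphi_r(q)$. These two facts and Equation~(\ref{decomp}) give the claim.
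\end{proof}

\section{An Unbiased Simulator-Based JSD Statistic}\label{sec:upper}

We estimate the first $n$ terms of the series from $n$ draws, as \citet{zhang} does for the entropy. The other terms are estimated by random truncation, a device developed by \citet{mcleish} and \citet{rhee}. The simulation continues only while some category seen exactly once is still waiting for its second appearance.

\subsection{The First $n$ Terms}

Let $n\ge1$ and let $\xi_i$ be the count of $a_i$ in the first $n$ draws. Put $d_{i,l}=c_{l-1}(r_i)-c_l(r_i)$ for $1\le l<n$ and $d_{i,n}=c_{n-1}(r_i)$. Define
$$
h_i(x)=\sum_{l=1}^nd_{i,l}\left(1-\binom{n-x}{l}\Big/\binom nl\right),\qquad Z=\sum_{i\le s}h_i(\xi_i).
$$

\begin{lemma}\label{base}
For every $Q$ we have $E_QZ=\sum_{i\le s}\sum_{j<n}c_j(r_i)q_i(1-q_i)^j$ and $\Var_QZ\le16\pi/(\bp n)$.
\end{lemma}

\begin{proof}
At $x=\xi_i$ the ratio of binomial coefficients has expectation $(1-q_i)^l$. Since $1-(1-q)^l=\sum_{j<l}q(1-q)^j$, summation over $l$ gives the mean.

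We have $h_i(0)=0$, and the increments $h_i(x)-h_i(x-1)=\sum_ld_{i,l}\binom{n-x}{l-1}/\binom nl$ are nonnegative and nonincreasing in $x$. Hence the increment at $x$ is at most $h_i(x)/x$.

The Efron--Stein inequality \citep[Thm 3.1]{blm} states that $\Var Z\le\sum_{t\le n}E(Z-Z_t)^2$ whenever $Z_t$ is a function of the draws other than $X_t$. We obtain $Z_t$ by deleting $X_t$ from the counts, which gives
\begin{equation}\label{es}
\Var_QZ\le E_Q\sum_{i\le s:\ \xi_i\ge1}h_i(\xi_i)^2/\xi_i.
\end{equation}
Fix $1\le x\le n$ and let $\xi\sim{\rm Bin}(n,x/n)$. Monotonicity and concavity give $h_i(\xi)\ge h_i(x)\min(1,\xi/x)$, and $E\min(1,\xi/x)=1-E|\xi-x|/(2x)\ge1/2$. By Lemma~\ref{series},
$$
h_i(x)\le2Eh_i(\xi)\le2\varphi_{r_i}(x/n)\le4\sqrt{r_ix/n}.
$$
The sum in Equation~(\ref{es}) is therefore at most $16\sum_ir_i/n=16\pi/(\bp n)$.
\end{proof}

\subsection{The Remaining Terms}

Let $0<\rho\le1$. The seed consists of independent integer \emph{deadlines} $T_1,\ldots,T_s\ge n$ with $\Pr(T_i>t)=\rho n/t$ for integers $t\ge n$. For $t\ge n$, let $A_{i,t}$ be the event that $\xi_i=1$ and that $a_i$ does not occur among $X_{n+1},\ldots,X_t$. Thus
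$$
\Pr(A_{i,t})=nq_i(1-q_i)^{t-1},\qquad\Pr(T_i=t)=\frac{\rho n}{t(t-1)}\quad(t>n).
$$
We stop at the first $N\ge n$ at which no $i\le s$ satisfies both $T_i>N$ and $A_{i,N}$. Set
$$
Y_i=\frac{T_i(T_i-1)\,c_{T_i-1}(r_i)}{\rho n^2}\quad\mbox{if $T_i>n$ and $A_{i,T_i}$ occurs},
$$
and $Y_i=0$ otherwise. If $T_i>N$, then $A_{i,N}$ fails and $Y_i=0$. Hence every $Y_i$ is known at time $N$. The output is
\begin{equation}\label{statistic}
W=B(\pi)-\bp\Bigl(Z+\sum_{i\le s}Y_i\Bigr).
\end{equation}

\begin{theorem}\label{scheme}
The scheme in Equation~(\ref{statistic}) is unbiased, and
$$
\cost_2^2\le n^2+\Bigl(2+\frac1n\Bigr)\rho sn^2,\qquad
\sd\le4\sqrt{\frac{\pi\bp}{n}}+\bp\sqrt{\frac{s(1+1/n+2\rho)}{\rho n^2}}.
$$
\end{theorem}

\begin{proof}
Summing over the deadline gives $EY_i=\sum_{t>n}c_{t-1}(r_i)q_i(1-q_i)^{t-1}$. Lemmas~\ref{series} and~\ref{base} then show that $EW=F(Q)$. For $t\ge n$ the union bound gives
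\begin{equation}\label{tail}
\Pr(N>t)\le\frac{\rho n^2}{t}\sum_{i\le s}q_i(1-q_i)^{t-1}.
\end{equation}
The bound on the cost follows from $EN^2=n^2+\sum_{t\ge n}(2t+1)\Pr(N>t)$ and $\sum_{t\ge1}q(1-q)^{t-1}\le1$.

Since $c_{t-1}(r_i)\le1/(t-1)$, we have
$$
EY_i^2\le\frac1{\rho n^2}\sum_{t>n}\frac{t}{t-1}\,q_i(1-q_i)^{t-1}\le\frac{1+1/n}{\rho n^2}.
$$
For $i\ne l$ and $n<t\le t'$,
\begin{align*}
\Pr(A_{i,t}\cap A_{l,t'})&=n(n-1)q_iq_l(1-q_i-q_l)^{t-2}(1-q_l)^{t'-t}\\
&\le n^2q_iq_l(1-q_i)^{t-2}(1-q_l)^{t'-2}.
\end{align*}
Put $\mu_i=\sum_{t>n}c_{t-1}(r_i)q_i(1-q_i)^{t-2}\le1/n$. Then $EY_iY_l\le\mu_i\mu_l$ and $EY_i=(1-q_i)\mu_i$, so ${\rm Cov}(Y_i,Y_l)\le(q_i+q_l)/n^2$. The covariances sum to at most $2s/n^2$. Lemma~\ref{base} and Minkowski's inequality complete the proof.
\end{proof}

\begin{example}
The new statistic contains the correction suggested by Equation~(\ref{voron}). Fix $P$ with $s=k$ and fix $\eta>0$. Suppose that all $\xi_i/n\ge\eta$ and that $n\ge2/\eta$. Then $N=n$ and all $Y_i$ vanish. With $y=\xi_i/n$, the ratio $\binom{n-\xi_i}{l}/\binom nl$ is at most $(1-y)^l$, and for $l\le n^{1/3}$ it equals
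$$
(1-y)^l\Bigl(1-\frac{l(l-1)y}{2n(1-y)}+O(l^4/n^2)\Bigr).
$$
Summing over $l$ gives $h_i(\xi_i)=\varphi_{r_i}(y)-y(1-y)\varphi_{r_i}''(y)/(2n)+O(n^{-2})$. The coefficient of \citet{corander} is $V_{\rm F}(Q,P)=-\bp\sum_iq_i(1-q_i)\varphi_{r_i}''(q_i)$, and so
$$
W=\JS(P,\widehat Q_\theta)-\frac1{2n}V_{\rm F}(\widehat Q_\theta,P)+O(n^{-2}).
$$
\end{example}

\section{The Smallest Variance of an Unbiased Statistic}\label{sec:lower}

We first show that adding one rare category to $Q$ forces a fixed increase in a weighted sum of variance and squared cost. The categories can then be added one at a time, and the increases accumulate.

\subsection{The Cost of One Rare Category}

\begin{lemma}\label{jump}
Consider an unbiased scheme with finite $\sd$ and $\cost_2$. For $\alpha>0$ put $\Phi(Q)=\alpha^{-1}\Var_QW+\alpha E_QN^2$. If $Q_\epsilon$ is as in Lemma~\ref{series}(ii), then
$$
\sup_{0<\epsilon<1}\Phi(Q_\epsilon)\ge\Phi(Q_0)+2\sqrt2\,\bp.
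$$
\end{lemma}

\begin{proof}
Write $E_\epsilon$ for $E_{Q_\epsilon}$. Let $V=W-F(Q_0)$ and $f(\epsilon)=E_\epsilon V=F(Q_\epsilon)-F(Q_0)$. Let $K$ be the number of occurrences of $a_i$ up to time $N$. The expectations $E_\epsilon V^2$, $E_\epsilon N^2$ and $E_\epsilon|V|N$ are bounded in $\epsilon$.

Give $\epsilon$ the ${\rm Beta}(\delta,1)$ prior with $0<\delta<1$, and let $\bar E$ and $\overline{\Pr}$ refer to the resulting joint law. We shall let $\delta\to0$ with everything else fixed. After $t$ draws containing $l$ occurrences of $a_i$, the posterior is ${\rm Beta}(l+\delta,t-l+1)$. The same formula holds at the stopping time.

\emph{Step 1: the runs with one occurrence produce the singularity.} Since $\bar E\ln\epsilon=-1/\delta$, Equation~(\ref{singular}) gives $\delta\bar E[f(\epsilon)/\epsilon]=-\bp+O(\delta)$. Since $E_0V=0$,
$$
|E_\epsilon[V;K=0]|=\bigl|E_0\bigl[V\bigl((1-\epsilon)^N-1\bigr)\bigr]\bigr|\le\epsilon E_0|V|N.
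$$
Hence the runs with $K=0$ contribute $O(\delta)$. On $\{K\ge1\}$ the posterior gives
$$
\delta\,\bar E[1/\epsilon\mid{\cal F}_N]=\frac{\delta(N+\delta)}{K-1+\delta}.
$$
This equals $N+\delta$ if $K=1$, and it is at most $\delta N$ if $K\ge2$. In particular $V/\epsilon$ is integrable on $\{K\ge1\}$, and we obtain $\bar E[VN;K=1]=-\bp+O(\delta)$. Put $x=\bar E[N^2;K=1]$ and $z=\bar E[V^2;K\ge1]$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{xz}
\sqrt{xz}\ge\bp-O(\delta).
\end{equation}

\emph{Step 2: the runs with two or more occurrences cost as much.} Let $T'<T''$ be the times of the first two occurrences of $a_i$. Given $l$ occurrences in $t-1$ draws, the next draw is $a_i$ with probability $(l+\delta)/(t+\delta)$. As $\{N\ge t\}\in{\cal F}_{t-1}$, the case $l=0$ gives
$$
\bar E[(T')^2;K\ge1]\le\delta\sum_{t\ge1}t\,\overline{\Pr}(N\ge t)=O(\delta).
$$
For $l=1$ the conditional probability is at least $1/t$. Hence $y=\bar E[(T'')^2;K\ge2]$ satisfies
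\begin{align*}
y&\ge\sum_{t\ge1}t\,\overline{\Pr}\bigl(T'<t\le\min(N,T'')\bigr)\\
&\ge\tfrac12\bar E\bigl[\min(N,T'')^2-(T')^2;K\ge1\bigr]=\tfrac12(x+y)-O(\delta).
\end{align*}
Since $y$ is finite, $y\ge x-O(\delta)$. Therefore
\begin{equation}\label{twice}
\bar E[N^2;K\ge1]\ge x+y\ge2x-O(\delta).
\end{equation}

\emph{Step 3: the limit.} As $\delta\to0$, the prior concentrates at zero, so $\bar Ef(\epsilon)^2\to0$. Dominated convergence gives $\bar E[V^2;K=0]\to\Var_{Q_0}W$ and $\bar E[N^2;K=0]\to E_0N^2$. We have $\Var_{Q_\epsilon}W=E_\epsilon V^2-f(\epsilon)^2$. Equations~(\ref{xz}) and~(\ref{twice}) now yield
$$
\bar E\,\Phi(Q_\epsilon)\ge\Phi(Q_0)+\frac z\alpha+2\alpha x-o(1)\ge\Phi(Q_0)+2\sqrt2\,\bp-o(1).
$$
The supremum over $\epsilon$ is at least this average.
\end{proof}

\subsection{The Sharp Constant}

\begin{theorem}\label{sharp}
Every unbiased scheme with finite $\sd$ and $\cost_2$ satisfies
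\begin{equation}\label{main}
\sd\cdot\cost_2\ge\sqrt2\,(1-\pi)(s-1).
\end{equation}
If $\pi$ is fixed, $\tau\to\infty$ and $\tau/s^2\to0$, then, uniformly in $P$,
\begin{equation}\label{asymp}
\sigma^*(\tau,0)=(1+o(1))\,\frac{\sqrt2\,(1-\pi)s}{\tau}.
\end{equation}
For all $s\ge2$ and $\tau\ge2$, the ratio of $\sigma^*(\tau,0)$ to $s/\tau+1/\sqrt\tau$ lies between two positive constants that depend only on $\pi$.
\end{theorem}

\begin{proof}
Start from $e_1$ and apply Lemma~\ref{jump} to $a_2,\ldots,a_s$ in turn, each time choosing $\epsilon$ so that the supremum is nearly attained. This gives
$$
\alpha^{-1}\sd^2+\alpha\,\cost_2^2\ge\sup_Q\Phi(Q)\ge2\sqrt2\,\bp(s-1).
$$
The infimum over $\alpha$ of the left hand side is $2\,\sd\cdot\cost_2$, which proves Equation~(\ref{main}).

For the upper bound in Equation~(\ref{asymp}) we apply Theorem~\ref{scheme} with
$$
\eta=\Bigl(\frac1\tau+\frac\tau{s^2}\Bigr)^{1/3},\qquad n=\lfloor\eta\tau\rfloor,\qquad\rho=\frac{\tau^2-n^2}{(2+1/n)sn^2}.
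$$
Then $\cost_2\le\tau$, $\eta\to0$ and $n\to\infty$. Since $\eta^3\ge2/s$, we have $\rho\sim1/(2s\eta^2)\to0$. The second term in the bound on $\sd$ is asymptotic to $\sqrt2\,\bp s/\tau$. The first term is negligible, because $\tau^2/(ns^2)\sim\tau/(\eta s^2)\le\eta^2$.

For any $\tau\ge2$, the choice $n=\lfloor\tau/2\rfloor$, $\rho=1/s$ gives $\cost_2\le\tau$ and $\sd\le8\sqrt{\pi\bp/\tau}+7\bp s/\tau$.

It remains to prove a lower bound of order $1/\sqrt\tau$, which is a standard two-point argument. Choose $i\le s$ with $p_i\le1/2$. Let $Q^{(u)}$ give mass $u$ to $a_i$ and be proportional to $P$ elsewhere. For $3/4\le u<1$,
$$
\frac d{du}F(Q^{(u)})=\bp\ln\frac{u}{\pi p_i+\bp u}+\bp\ln\frac{\pi(1-p_i)+\bp(1-u)}{1-u}\ge\bp\ln(1+\pi)\ge\frac{\pi\bp}2.
$$
The values of $F$ at $u=3/4$ and $u=3/4+1/(8\sqrt\tau)$ thus differ by some $\Delta\ge\pi\bp/(16\sqrt\tau)$. The Kullback--Leibler divergence of the second distribution from the first is at most $1/(12\tau)$. By Wald's identity it is at most $1/12$ for the whole run. By Pinsker's inequality, the two error probabilities of any test sum to at least $1/2$. If we compare $W$ with the midpoint of the two values, Chebyshev's inequality bounds this sum by $8\,\sd^2/\Delta^2$. Hence $\sd\ge\Delta/4$.
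\end{proof}

\begin{example}{\bf The Shannon Entropy.}
The proof of Lemma~\ref{jump} uses only boundedness of $F$ and Equation~(\ref{singular}). The functional $-H$ has both properties, with $\bp$ replaced by $1$ and for all $i\le k$. Hence every unbiased scheme for the entropy on $k$ categories, with finite $\sd$ and $\cost_2$, satisfies
$$
\sd\cdot\cost_2\ge\sqrt2\,(k-1).
$$
With $c_0=1$ and $c_j=1/j$, the construction of Section~\ref{sec:upper} makes $Z+\sum_{i\le k}Y_i$ unbiased for $1+H(Q)$. Here $h_i(x)/x\le h_i(1)\le(2+\ln n)/n$, so Equation~(\ref{es}) gives $\Var Z\le(2+\ln n)^2/n$. Taking $\eta=(1/\tau+\tau\ln^2\tau/k^2)^{1/3}$ shows that the constant $\sqrt2$ is sharp when $\tau\to\infty$ and $\tau\ln^2\tau=o(k^2)$.
\end{example}

\section{The Smallest Variance when a Small Bias is Tolerated}\label{sec:small}

The preceding proof places every category on its own scale of probabilities. A bias $\beta$ hides the scales below $\beta$, which leaves about $\ln(1/\beta)$ dyadic scales. The categories must then share scales, and a group of $m$ categories on one scale contributes about $m/\ln(2+m)$ to the product of standard deviation and cost. This explains the form of the next theorem.

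\begin{theorem}\label{tradeoff}
There are constants $c,C,C_0>0$, depending only on $\pi$, with the following property. Let $\tau\ge C_0$ and $0<\beta\le(\pmin/\tau)^{C_0}$, and put $\Lambda=\ln(1/\beta)$. Then
\begin{equation}\label{trade}
\frac{c\,s}{\tau\ln(2+s/\Lambda)}\le\sigma^*(\tau,\beta)\le\frac{C\,s}{\tau\ln(2+s/\Lambda)}+\frac{C\ln\tau}{\sqrt\tau}.
\end{equation}
If also $\tau\le s^2/\ln^4s$, the two bounds have the same order.
\end{theorem}

The lower bound rests on the following inequality, which treats all scales under one probability law. Its proof is given in Appendix~\ref{app:multi}.

\begin{proposition}\label{multi}
For each integer $d\ge2$ there is $\gamma_d>0$, depending only on $d$ and $\pi$, with the following property. Let $G$ and $m$ be positive integers with $Gm\le s-1$, and let $0<\lambda\le\gamma_d\,\pmin^6$. Put
$$
L=\lceil\log_2m\rceil+d+1,\qquad\lambda_g=2^{1-g}\lambda,\qquad t_g=\frac{L}{16\lambda_g}\qquad(g=1,\ldots,G).
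$$
For every scheme with finite $\sd$ and $\bias\le\gamma_d\lambda_G$, there are jointly distributed random variables $V$ and $T>0$ such that
\begin{equation}\label{norms}
\|V\|_2\le\sd+Cs^2\sqrt\lambda,\qquad\|T\|_b\le\Gamma(b+1)^{1/b}\cost_b\quad(b\ge1),
\end{equation}
and
\begin{equation}\label{scales}
E\bigl[|V|\min\{1,(T/t_g)^d\}\bigr]\ge\gamma_d\,\frac{m\lambda_g}{L^2}\qquad(g=1,\ldots,G).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{tradeoff}]
Consider a scheme with finite $\sd$, $\bias\le\beta$ and $\cost_2\le\tau$. Take
$$
d=2,\qquad\lambda=\beta^{1/3},\qquad G=\min\{s-1,\lceil\Lambda/3\rceil\},\qquad m=\lfloor(s-1)/G\rfloor.
$$
Then $\lambda_G\ge\beta^{2/3}$, so Proposition~\ref{multi} applies when $C_0$ is large. The $t_g$ form a geometric sequence with ratio two, which gives $\sum_gt_g\min\{1,(T/t_g)^2\}\le4T$. Multiply Equation~(\ref{scales}) by $t_g$ and sum over $g$. By the Cauchy--Schwarz inequality,
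$$
\frac{\gamma_2Gm}{16L}\le4E|V|T\le4\sqrt2\,\tau\bigl(\sd+Cs^2\beta^{1/6}\bigr).
$$
The left hand side is at least a positive constant, since $m/L\ge1/3$. As $s\le1/\pmin$, the term containing $\beta$ is at most half of it when $C_0$ is large. Finally, $Gm\ge s/4$, and $m\le\max(1,3s/\Lambda)$ implies $L\le C\ln(2+s/\Lambda)$. This proves the lower bound.

The upper bound is proved in Appendix~\ref{app:upper}. If $\tau\le s^2/\ln^4s$, then $\sqrt\tau\ln\tau\le Cs/\ln s$. Since $\ln(2+s/\Lambda)\le C\ln s$, the last term in Equation~(\ref{trade}) is then absorbed by the preceding one.
\end{proof}

\section{The Smallest Bias under Higher Moments of the Cost}\label{sec:moments}

In this section the data are fixed, as in Equation~(\ref{voron}), and the number of draws must have lighter tails.

\begin{theorem}\label{moments}
Let $b>2$. There are $c,C>0$, depending only on $b$, $\pi$ and $P$, such that for all $\tau\ge4s$ and $\sigma\ge8/\sqrt\tau$,
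$$
c\,(\sigma^2\tau^b)^{-1/(b-2)}\le\beta_b^*(\tau,\sigma)\le C\,(\sigma^2\tau^b)^{-1/(b-2)}.
$$
In particular, no unbiased scheme has both $\sd$ and $\cost_b$ finite.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $b$, $\pi$ and $P$. For the lower bound take $G=m=1$, $d=\lceil b/2\rceil$ and $\lambda=\eta(\sigma^2\tau^b)^{-1/(b-2)}$, where $\eta\le1$ is a small constant. Since $\sigma\tau\ge1$, we have $\lambda\le\eta/\tau$, and hence $\sqrt\lambda\le\sigma$. Suppose that a scheme has $\sd\le\sigma$, $\cost_b\le\tau$ and $\bias\le\gamma_d\lambda$. Proposition~\ref{multi} and the inequality $\min(1,u^d)\le u^{b/2}$ give
$$
\lambda\le C\|V\|_2\,(\lambda\|T\|_b)^{b/2}\le C\sigma(\lambda\tau)^{b/2}=C\eta^{(b-2)/2}\lambda.
$$
This is false when $\eta$ is small enough. Hence $\beta_b^*(\tau,\sigma)\ge\gamma_d\lambda$.

For the upper bound use the scheme of Section~\ref{sec:upper} with $n=\lfloor\tau/2\rfloor$ and $\rho=16s/(\sigma n)^2\le4s/\tau\le1$. Reset to $n$ every deadline that exceeds
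$$
t_*=\bigl(\sigma^2\tau^b/(64bs^2)\bigr)^{1/(b-2)}.
$$
The variance calculation in Theorem~\ref{scheme} holds with the sums restricted to $t\le t_*$, and each of its two terms is at most $\sigma/2$. The omitted terms of the series have $c_{t-1}(r_i)\le2/t_*$, so $\bias\le2s/t_*$. By Equation~(\ref{tail}),
$$
EN^b\le n^b+\sum_{n\le t\le t_*-1}b(t+1)^{b-1}\Pr(N>t)\le n^b+2b\rho sn^2t_*^{b-2}=n^b+\tau^b/2\le\tau^b.
$$
The last assertion of the theorem follows from the lower bound by taking $\sigma$ and $\tau$ large.
\end{proof}

\begin{example}
A statistic of $n$ draws has $\cost_b=n$ for every $b$. If its variance is bounded uniformly in $n$ and $Q$, then its worst-case bias is at least a constant times $n^{-b/(b-2)}$ for every $b>2$. Hence no such correction of the simulator-based JSD has a bias that is $O(n^{-1-\eta})$ uniformly in $Q$ for some $\eta>0$. The exponent of $n$ in Example~\ref{plugin} cannot be improved.
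\end{example}

\section{Discussion and conclusions}

The bias in Equation~(\ref{voron}) can be removed exactly, for any initial simulation size $n$. Averages of $2n_oW/(\pi\bp)$ over independent runs of the scheme in Section~\ref{sec:upper} converge to $2n_o\JS(\widehat P_{\mathbf D},P_\theta)/(\pi\bp)$. This is the quantity that the test of \citet{corander} approximates. Theorems~\ref{sharp}, \ref{tradeoff} and~\ref{moments} give the price of such an improvement in variance and running time.

The lower bounds are worst-case statements, and their proofs use very small category probabilities. They do not cover simulators whose probabilities have a known positive lower bound, or budgets that restrict only $EN$. We have treated a black-box simulator with i.i.d.\ output at one parameter value. Overdispersed output and the sharing of information between parameter values lie outside this model.

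Several quantities remain undetermined. They include the leading constant in Theorem~\ref{tradeoff}, the exact order there when $\tau$ is within logarithmic factors of $s^2$, and the dependence on $s$ in Theorem~\ref{moments}.

\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Proof of Proposition~\ref{multi}}\label{app:multi}

\subsection{Domination of Likelihoods on One Scale}

We use priors with matching moments, as in \citet{jiao} and \citet{wuyang}. The error of best uniform approximation of $x\ln x$ on $[0,1]$ by polynomials of degree $L\ge1$ is at least $c/L^2$, with $c$ absolute \citep[Section 7.5.4]{timan}. By duality \citep[Appendix E]{wuyang} and scaling, for each $\lambda>0$ there are probability measures $\nu_0,\nu_1$ on $[0,\lambda]$ with equal moments up to order $L$ and
\begin{equation}\label{gap}
\int x\ln x\,d(\nu_1-\nu_0)\ge c\lambda/L^2.
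\end{equation}
To handle arbitrary stopping rules, we compare the likelihoods pointwise.

\begin{lemma}\label{dominate}
Let $L=\lceil\log_2m\rceil+d+1$, $t_0=L/(16\lambda)$ and $\Sigma=\nu_1^{\otimes m}-\nu_0^{\otimes m}$. There is a probability measure $\Pi$ on $[0,\infty)^m$ with the following two properties. For all $t>0$ and all nonnegative integers $K_1,\ldots,K_m$, the function $\ell(x)=\prod_ix_i^{K_i}e^{-x_it}$ satisfies
\begin{equation}\label{dom}
\Bigl|\int\ell\,d\Sigma\Bigr|\le2^{d+2}\min\{1,(t/t_0)^d\}\int\ell\,d\Pi.
\end{equation}
Moreover, $\int\min(1,\sum_ix_i)^{3/2}\,d\Pi\le Cm\lambda$.
\end{lemma}

\begin{proof}
For $l\ge0$ put $u_l=16\cdot2^l\lambda$, let $\delta_{u_l}$ be the point mass at $u_l$, and define
$$
\Pi_l=\frac1m\sum_{i=1}^m\nu_1^{\otimes(i-1)}\otimes\delta_{u_l}\otimes\nu_0^{\otimes(m-i)},\qquad
\Pi=\frac14\nu_0^{\otimes m}+\frac14\nu_1^{\otimes m}+\sum_{l\ge0}2^{-l-2}\Pi_l.
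$$
Since $|\Sigma|\le4\Pi$, Equation~(\ref{dom}) holds for $t>t_0$.

Suppose that $2^{-l-1}t_0<t\le2^{-l}t_0$, so that $u_lt\le L$. On the complex circle $|z|=u_l$, the entire function $\chi(z)=z^Ke^{-zt}$ satisfies $|\chi(z)|\le e^{2L}\chi(u_l)$. The measure $\nu_1-\nu_0$ annihilates its Taylor polynomial of degree $L$. Cauchy's estimate for the remaining coefficients, together with $e^2<8$, gives
$$
\Bigl|\int\chi\,d(\nu_1-\nu_0)\Bigr|\le2e^{2L}\chi(u_l)\sum_{j>L}(16\cdot2^l)^{-j}\le2^{-L-lL}\chi(u_l).
$$
We have $\Sigma=\sum_i\nu_1^{\otimes(i-1)}\otimes(\nu_1-\nu_0)\otimes\nu_0^{\otimes(m-i)}$, and hence
$$
\Bigl|\int\ell\,d\Sigma\Bigr|\le m2^{-L-lL}\int\ell\,d\Pi_l\le2^{-l(d+1)}\int\ell\,d\Pi_l\le4\cdot2^{-ld}\int\ell\,d\Pi.
$$
Equation~(\ref{dom}) follows from $2^{-l}<2t/t_0$.

The sum $\sum_ix_i$ is at most $m\lambda$ under the two product measures, and at most $17\cdot2^lm\lambda$ under $\Pi_l$. The last claim follows because $\sum_{l\ge0}2^{-l}\min(1,2^la)^{3/2}\le Ca$ for all $a>0$.
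\end{proof}

\subsection{Combining the Scales}

Choose $G$ disjoint groups of $m$ categories among $a_2,\ldots,a_s$. Let $\Sigma_g$ and $\Pi^{(g)}$ be the measures of Lemma~\ref{dominate} for the scale $\lambda_g$. We draw a vector $x$ of weights as follows. Put $x_1=1$, draw the weights of group $g$ from $\Pi^{(g)}$ independently over $g$, and give all other categories weight zero. Let $y=\sum_{i\ge2}x_i$ and $Q_x=x/(1+y)$.

Run the scheme under $Q_x$ and put $V=W-F(e_1)$. Given $x$ and the run, let $T$ be a sum of $N$ independent exponential variables of rate $1+y$.

\emph{The norms.} The bound on $\|T\|_b$ in Equation~(\ref{norms}) follows from Minkowski's inequality, applied conditionally on $x$ and $N$. Lemma~\ref{dominate} and H\"older's inequality give
\begin{equation}\label{mass}
E\min(1,y)^{3/2}\le\sqrt G\sum_gCm\lambda_g\le Cs\lambda.
\end{equation}
Each coordinate of $Q_x-e_1$ is at most $\min(1,y)$ in absolute value, and $u\ln u$ is H\"older continuous of order $3/4$ on $[0,1]$. Equation~(\ref{target}) therefore gives $|F(Q_x)-F(e_1)|\le Cs\min(1,y)^{3/4}$. Hence
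$$
\|V\|_2\le\sd+\bias+Cs\sqrt{s\lambda}\le\sd+Cs^2\sqrt\lambda.
$$
For small $\gamma_d$, Equation~(\ref{mass}) also gives $\Pr(y\le1)\ge1/2$.

\emph{The separation.} Fix $g$ and the weights outside group $g$. Let $R\ge1$ be their sum and $Q_0$ their normalization. For weights $x_i\in[0,\lambda_g]$ in the group, put $z_i=x_i/R$ and $z=\sum_iz_i\le s\lambda_g$. Sums over $i$ in this paragraph run over the group. Then $Q_x=(Q_0+\sum_iz_ie_i)/(1+z)$ and
$$
H(Q_x)=\ln(1+z)+\frac{H(Q_0)-\sum_iz_i\ln z_i}{1+z}.
$$
We have $H(Q_0)\le\ln s$ and $z_i|\ln z_i|\le\sqrt{z_i}$. Thus $H(Q_x)+\sum_iz_i\ln z_i$ differs from an affine function of the $z_i$ by at most $Cs^3\lambda_g^{3/2}$.

The first $s$ coordinates of $\pi P+\bp Q_x$ are at least $\pi\pmin$, and the others vanish. By Taylor's formula, $H(\pi P+\bp Q_x)$ differs from an affine function of the $z_i$ by at most $Cz^2/\pmin$. The measure $\Sigma_g$ annihilates affine functions, so Equations~(\ref{target}) and~(\ref{gap}) give
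$$
\int F(Q_x)\,d\Sigma_g\ge\frac{c\,m\lambda_g}{RL^2}-\frac{C\lambda_g^{3/2}}{\pmin^3}.
$$

Let $\widetilde\Sigma_g$ be the product of $\Sigma_g$ and the priors of the other groups. Under these priors $E[1/R]\ge\frac12\Pr(y\le1)\ge1/4$. The ratio $m/L^2$ has a positive lower bound that depends only on $d$. For small enough $\gamma_d$, the assumptions on $\lambda$ and on the bias therefore imply
\begin{equation}\label{sep}
\int E_{Q_x}V\,d\widetilde\Sigma_g\ge\frac{c\,m\lambda_g}{4L^2}-\frac{C\lambda_g^{3/2}}{\pmin^3}-2\,\bias\ge\frac{c\,m\lambda_g}{8L^2}.
\end{equation}

\emph{The likelihood.} Let $K_i$ be the count of $a_i$ in the run. The probability of the observed draws, multiplied by the conditional density of $T$ at $t$, is
$$
\prod_i\Bigl(\frac{x_i}{1+y}\Bigr)^{K_i}\cdot\frac{(1+y)^Nt^{N-1}e^{-(1+y)t}}{(N-1)!}=\frac{t^{N-1}}{(N-1)!}\prod_ix_i^{K_i}e^{-x_it}.
$$
Neither the seed nor the stopping rule depends on $x$. Hence the run and $T$ have joint density $\prod_ix_i^{K_i}e^{-x_it}$ with respect to a $\sigma$-finite measure free of $x$. This density factorizes over the groups. By Fubini's theorem and Equation~(\ref{dom}),
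$$
\int E_{Q_x}V\,d\widetilde\Sigma_g\le2^{d+2}E\bigl[|V|\min\{1,(T/t_g)^d\}\bigr].
$$
Together with Equation~(\ref{sep}), this proves Equation~(\ref{scales}) after a further decrease of $\gamma_d$. \hfill$\square$

\section{Proof of the Upper Bound in Theorem~\ref{tradeoff}}\label{app:upper}

We construct a scheme for the entropy and apply it twice. The logarithmic gain comes from oscillating weights on the small counts, as in \citet{jiao}, \citet{wuyang} and \citet{osw}. The new ingredient is that the same weights also decide whether the simulation continues. All constants in this appendix are absolute.

\subsection{A Kernel}

\begin{lemma}\label{kernel}
There is $C_1\ge1$ such that for every real $L\ge1$ there is a decreasing function $\kappa(x)=\sum_{j\ge0}\kappa_je^{-x}x^j/j!$ on $[0,\infty)$ with
$$
\kappa_0=1,\qquad|\kappa_j|\le e^{C_1L}2^{-j},\qquad\kappa(x)\ge\frac{e^{-x/2}}{2L},\qquad\int_0^\infty\kappa(x)\,dx\le\frac{C_1}L.
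$$
\end{lemma}

\begin{proof}
Let $w(y)$ be $\int_y^\infty(\sin\sqrt z/\sqrt z)^6dz$, normalized so that $w(0)=1$. It is positive, decreasing and integrable on $[0,\infty)$. It extends to an entire function with $|w(y)|\le Ce^{7\sqrt{|y|}}$. Put
$$
\kappa(x)=\Bigl(1-\frac1{2L}\Bigr)e^{-x}w(Lx)+\frac1{2L}e^{-x/2}.
$$
Only the bound on $\kappa_j$ needs an argument. For complex $x$ we have $|w(Lx)|\le Ce^{49L+|x|/4}$. For $j\ge1$, Cauchy's estimate on $|x|=4j$ bounds the $j$th derivative of $w(Lx)$ at zero by $Ce^{49L}j!\,(e/(4j))^j\le Ce^{49L}2^{-j}$. The second summand contributes $2^{-j}/(2L)$ to $\kappa_j$.
\end{proof}

\subsection{A Scheme for the Entropy}

\begin{lemma}\label{entropy}
Let $n\ge2$ and $L\ge1$ be real, let $J\ge1$ be an integer, and put $A=2Le^{2C_1L}$. Suppose that $JAL^2\le s$. Then there is a scheme for $H(Q)$ on at most $2s$ categories with
$$
\bias\le2C_1s2^{-J},\qquad\sd\le C\Bigl(\frac s{nL}+\frac{\ln n}{\sqrt n}\Bigr),\qquad\cost_2\le Cn.
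$$
\end{lemma}

\begin{proof}
A \emph{Poisson sample of size $u$} consists of a ${\rm Poisson}(u)$ number of fresh draws. Its counts $\xi_i\sim{\rm Poisson}(uq_i)$ are independent. For $\xi\sim{\rm Poisson}(x)$ we use the identity $E[\xi f(\xi-1)]=xEf(\xi)$. It shows that $\widehat S(u)=\sum_{i:\xi_i\ge1}\xi_i\kappa_{\xi_i-1}$ has mean
$$
S(u)=\sum_iuq_i\,\kappa(uq_i).
$$
The second moment of one summand is $xE[(\xi+1)\kappa_\xi^2]\le e^{2C_1L}xE2^{-\xi}\le Ax\kappa(x)$. Hence $\Var\,\widehat S(u)\le AS(u)$.

The function $S(u)/u$ is decreasing, and its integral over $(0,\infty)$ is at most $2C_1s/L$. With $n_l=2^ln$ and $S_l=S(n_l)$, it follows that
\begin{equation}\label{sumS}
\sum_{l\ge0}S_l\le4C_1s/L.
\end{equation}

\emph{The initial estimate.} Let $\Psi$ be the digamma function. From a Poisson sample of size $n$ compute
$$
\widehat H=\ln n-\frac1n\sum_{i:\xi_i\ge1}\xi_i\Bigl(\Psi(\xi_i)+\sum_{j\ge\xi_i}\frac{\kappa_j}j\Bigr).
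$$
The digamma term goes back to \citet{grassberger}. For $\xi\sim{\rm Poisson}(x)$ and $j\ge1$,
$$
E\Psi(\xi+1)=\ln x+\int_x^\infty\frac{e^{-y}}y\,dy,\qquad\frac{\Pr(\xi<j)}j=\int_x^\infty\frac{e^{-y}y^{j-1}}{j!}\,dy.
$$
In each identity the two sides have the same derivative and the same limit at zero. Consequently
\begin{equation}\label{initial}
E\widehat H=H(Q)-\int_n^\infty S(u)u^{-2}\,du.
\end{equation}
The Poisson Poincar\'e inequality states that $\Var f(\xi)\le xE(f(\xi+1)-f(\xi))^2$ \citep[Ch.~3]{blm}. The increments of $j\Psi(j)$, taken as zero at $j=0$, are at most $C\ln(j+3)$ in absolute value. By Jensen's inequality, the digamma part of $\widehat H$ thus has variance at most $C\ln^2n/n$. The other part is a sum of at most $2s$ independent terms, each bounded by $e^{C_1L}/n$. Its variance is at most $As/n^2\le(s/(nL))^2$.

\emph{The corrections.} Stage $l$, for $0\le l<J$, uses two Poisson samples. The first has size $n_l$ and gives $\widehat S_l=\widehat S(n_l)$. The second has size $u=2^vn_l$, with a fresh $v$ uniform on $[0,1]$, and gives $\Delta_l=(\ln2)\widehat S(u)/u$. Since $S(u)/u$ decreases,
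\begin{equation}\label{delta}
0\le E\Delta_l=\int_{n_l}^{2n_l}\frac{S(u)}{u^2}\,du\le\frac{S_l}{n_l},\qquad E\Delta_l^2\le\frac{S_l(A+S_l)}{n_l^2}.
\end{equation}
Put $\zeta=n^2L/s$, $\omega_0=1$ and
$$
\omega_{l+1}=\min\bigl\{\omega_l,\ \zeta(A+|\widehat S_l|)/n_l^2\bigr\}.
$$
Let $U$ be an independent uniform variable on $[0,1]$, and let $I_l$ be the indicator of $U\le\omega_l$. The stages are carried out in order as long as $I_l=1$, and the output is
$$
\widehat H+\sum_{l<J}\Delta_lI_l/\omega_l.
$$
For the analysis we regard all samples as drawn, whether or not they are used. Given the samples, $I_l/\omega_l$ has mean one. By Equations~(\ref{initial}) and~(\ref{delta}), the absolute bias at $Q$ is $\int_{n_J}^\infty S(u)u^{-2}du\le2C_1s2^{-J}$.

\emph{The variance.} We claim that $E[1/(A+|\widehat S_l|)]\le12/(A+S_l)$. This is clear if $S_l\le A$. Otherwise Chebyshev's inequality gives $\Pr(|\widehat S_l|<S_l/2)\le4A/S_l$, and the expectation is at most $6/S_l$, which proves the claim. Since $(A+S_l)/n_l$ decreases in $l$,
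\begin{equation}\label{omega}
E[1/\omega_l-1]\le\sum_{j<l}\frac{12n_j^2}{\zeta(A+S_j)}\le\frac{12n_l^2}{\zeta(A+S_l)}.
\end{equation}
Given the samples, the covariance of $I_l/\omega_l$ and $I_j/\omega_j$ is $1/\omega_l-1$ for $l\le j$. The stages are independent, and $\omega_l$ depends only on those before $l$. The variance of the sum of corrections is therefore
$$
\sum_l\Var\Delta_l+\sum_lE[1/\omega_l-1]\Bigl(E\Delta_l^2+2E\Delta_l\sum_{j>l}E\Delta_j\Bigr).
$$
By Equations~(\ref{delta}) and~(\ref{omega}), the second sum is at most
$$
\frac{12}\zeta\Bigl(\sum_lS_l+2\sum_jS_j\sum_{l<j}\frac{n_l}{n_j}\Bigr)\le\frac{36}\zeta\sum_lS_l.
$$
The first sum is at most $n^{-2}(\sum_lS_l)(A+\sum_lS_l)$. By Equation~(\ref{sumS}) and $A\le s/L$, both are at most $C(s/(nL))^2$.

\emph{The cost.} Let $N_l$ be the number of draws in stage $l$. Then $\|N_l\|_2\le4n_l$, and $N_l$ is independent of $U$ and of the earlier stages. For $l\le j$, independence and the Cauchy--Schwarz inequality give $E[I_jN_lN_j]\le16\|\omega_j\|_2\,n_ln_j$. Also $\|\omega_{l+1}\|_2\le2\zeta(A+S_l)/n_l^2$. Hence
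$$
E\Bigl(\sum_{l<J}I_lN_l\Bigr)^2\le C\sum_{l<J}\|\omega_l\|_2\,n_l^2\le C\Bigl(n^2+\zeta JA+\zeta\sum_lS_l\Bigr)\le Cn^2.
$$
The initial sample, and one unused draw to ensure $N\ge1$, add at most $Cn$ to $\cost_2$.
\end{proof}

\subsection{Application to the JSD}

Merge all categories outside the support of $P$ into one. By Equation~(\ref{decomp}) this does not change $F(Q)$, and it leaves at most $2s$ categories. Put $J=\lceil\log_2(4C_1s/\beta)\rceil$. We may assume $C_0\ge1$, so that $\beta\le1/s$ and $\Lambda\le J\le C\Lambda$. Choose $C_2\ge1$ such that $2L^3e^{2C_1L}\le e^{C_2L}$ for all $L\ge1$.

If $s/J<e^{C_2}$, then $\ln(2+s/\Lambda)\le C$, and the unbiased scheme of Theorem~\ref{sharp} gives the required bound.

Otherwise put $L=C_2^{-1}\ln(s/J)\ge1$. Then $JAL^2\le s$ and $L\ge c\ln(2+s/\Lambda)$. Apply Lemma~\ref{entropy} first to $Q$ and then to $\pi P+\bp Q$. As $P$ is known, a draw from the mixture needs at most one draw from the simulator. Combine the two outputs according to Equation~(\ref{target}). The total bias is at most $4C_1s2^{-J}\le\beta$, and the total cost is at most $Cn$. Choosing $n=\tau/C$, which is at least two when $C_0$ is large, proves the upper bound in Equation~(\ref{trade}). \hfill$\square$

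\end{document}
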